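\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SKL}{\mathrm{SKL}}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\title[Limits of Degree-Free Tensor Learning]{Correlation Gaps and the Limits of
Degree-Free Tensor Learning in Ferromagnetic Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu and Mukherjee showed that, under a restricted eigenvalue assumption, the tensor of a
$k$-spin Ising model on $p$ nodes can be learned from $O(\log p)$ samples, with a constant
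that is exponential in the maximum degree. We study how far this constant can be reduced
for ferromagnets of a fixed order $k\ge 3$. Our parameter is the correlation gap $\Delta$,
which is one minus the largest expected product of two distinct spin monomials of degree
$k$ or $0$. We prove that no polynomial in $1/\Delta$, the degree and the inverse
restricted eigenvalue is enough. For hypergraphs with a fixed known coupling, whose gap at
twice that coupling is at least $e^{-\Lambda}$, the minimax sample size for exact recovery
is $e^{\Theta(\Lambda\log\Lambda)}\log p$, provided that $\Lambda$ is large and
$p\ge\Lambda^6$. The upper bound needs no assumption on the degree. It is attained by
exhaustive maximum likelihood, but not by nodewise interaction screening or
pseudolikelihood. If the coupling may be as small as $p^{-\epsilon}$, then
$p^{\Omega(\log\log p)}$ samples can be necessary even when $\Delta\ge1-\epsilon$.
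\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

In a $k$-spin Ising model, $p$ binary variables interact in groups of size $k$, and these
groups are the hyperedges of a weighted hypergraph. Structure learning asks for this
hypergraph, given independent samples. For $k=2$, well known methods include nodewise
logistic regression \cite{rwl}, greedy selection \cite{bresler} and interaction screening
\cite{vmlc}. Higher orders are treated in \cite{hkm,km,vml,lmb}. Liu and Mukherjee
\cite{lm} analyzed the regularized interaction screening estimator (RISE) and the
regularized pseudolikelihood estimator (RPLE) for general $k$. Their error bounds apply once
\begin{equation}\label{eq:lm}
 n\gtrsim \frac{d^2}{\alpha^2}\,e^{4k!\beta d}\,\log\binom{p-1}{k-1},
\end{equation}
where $d$ is the maximum degree, $\beta$ is the largest entry of the tensor, and $\alpha$
is a restricted eigenvalue.

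The exponential factor in \eqref{eq:lm} is prohibitive when there are hubs, as there are
in the gene hypergraphs fitted in \cite{lm}. It is usually justified by the lower bounds
of Santhanam and Wainwright \cite{sw} and Shanmugam et al.\ \cite{stdr}. In their
exponentially hard examples, two spins agree so often that an edge between them leaves
almost no trace in the data. One may therefore hope to pay for near-perfect correlation
directly, through a \emph{correlation gap} $\Delta$ (defined in \eqref{eq:gap}), and to
replace $e^{4k!\beta d}$ by a power of $1/\Delta$.

We show that this is impossible for every fixed $k\ge3$, even for ferromagnets whose
hyperedges all have the same known coupling.
\begin{itemize}
\item At any fixed coupling, $e^{c\Lambda\log\Lambda}\log p$ samples can be necessary
although $\Delta$ and $\alpha$ are at least $e^{-\Lambda}$ and $d\le\Lambda^3$. Here
$\Lambda$ is large and $p\ge\Lambda^6$, and the gap may even be measured at twice the true
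coupling (Theorem \ref{thm:low}).
\item If the gap at twice the true coupling is at least $e^{-\Lambda}$, then
$e^{C\Lambda\log\Lambda}\log p$ samples suffice, whatever the values of $d$ and $\alpha$
(Theorem \ref{thm:up}). So the lower bound is sharp up to the constant in the exponent.
\item With couplings as small as $p^{-\epsilon}$, no sample size polynomial in $p$ is
enough, even if $\Delta\ge1-\epsilon$ and $\alpha\ge p^{-\epsilon}$
(Theorem \ref{thm:weak}).
\end{itemize}

The upper bound has the following limitations. It is attained by an exhaustive search.
For unknown weights in a fixed positive interval, it bounds the average error per
hyperedge and does not give exact recovery. If the gap is only assumed at the true
coupling, we still obtain $O(\log p)$ samples, but with a constant that is doubly
exponential in $\Lambda$. We also have no upper bound matching Theorem \ref{thm:weak}.

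\subsection{The Tensor Recovery Problem}
Let $k\ge3$, and let $\cK$ be the family of $k$-subsets of $[p]:=\{1,\dots,p\}$. We
identify subsets of $[p]$ with vectors in $\F_2^p$, so that $S+S'$ is a symmetric
difference, and we write $x_T:=\prod_{v\in T}x_v$. The model is
\[
 \p_\theta(x):=\frac1{Z(\theta)}\exp\Big(\sum_{S\in\cK}\theta_Sx_S\Big)
 \qquad(x\in\{-1,1\}^p).
\]
In terms of the symmetric tensor $\bm J$ of \cite{lm}, we have $\theta_S=k!J_S$. All our
models are ferromagnetic, that is, $\theta\ge0$. For a hypergraph $G\subseteq\cK$ and
$b>0$, we write $bG$ for the parameter equal to $b$ on $G$ and to $0$ elsewhere. The
moments $\mu_T(\theta):=\E_\theta X_T$ are nonnegative (see \eqref{eq:mom}). We put
$\KL(\theta\|\theta'):=\KL(\p_\theta\|\p_{\theta'})$, and use the identity
\begin{equation}\label{eq:skl}
 \SKL(\theta,\theta'):=\KL(\theta\|\theta')+\KL(\theta'\|\theta)
 =\sum_{S\in\cK}(\theta_S-\theta'_S)\big(\mu_S(\theta)-\mu_S(\theta')\big).
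\end{equation}

Let $\alpha(\theta)$ be the smallest eigenvalue of the matrix $(\mu_{T+T'}(\theta))$
indexed by the $(k-1)$-subsets of $[p]$. The matrix $Q$ in Assumption 1 of \cite{lm} is a
principal submatrix of it, so that assumption holds at every node with
$\alpha=\alpha(\theta)$. The correlation gap is
\begin{equation}\label{eq:gap}
 \Delta(\theta):=1-\max\big\{\mu_{S+S'}(\theta):\ S,S'\in\cK\cup\{\emptyset\},\ S\ne S'\big\}.
\end{equation}

A small gap is always an obstacle, by the argument of \cite{sw,stdr}. Indeed, let $S,S'$
attain the maximum for $bG$, and compare $(G\cup\{S\})\setminus\{S'\}$ with
$(G\cup\{S'\})\setminus\{S\}$, discarding $\emptyset$ if it occurs. Both models have
density at most $e^{4b}$ with respect to $\p_{bG}$, and
$\p_{bG}(X_S\ne X_{S'})=\Delta(bG)/2$. By \eqref{eq:skl}, their divergence is at most
$2be^{4b}\Delta(bG)$. Thus, for fixed $b$, order $1/\Delta(bG)$ samples are needed to tell
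apart the hypergraphs within two edits of $G$.

On the other hand, a large degree does not force a small gap. If the hyperedges of $G$ are
linearly independent over $\F_2$, then their spin products are independent, and
$\Delta(bG)\ge1-\tanh b$.

\subsection{Related Work on Learning Without a Degree Bound}
The general guarantees of \cite{km,vml} allow unbounded degree, but are exponential in the
total interaction strength at a node. This dependence has been avoided for trees
\cite{chowliu}, for locally sparse graphs with correlation decay \cite{athw,wsn}, and for
several classes that include spin glasses with random couplings \cite{gm,ck}. The closest
in spirit to Theorem \ref{thm:up} is the work of Kelner et al.\ \cite{kkmm}, in which
attractive interactions remove a condition number from Gaussian structure learning. For
$k=2$, graph recovery with known weights under a bound on the degree or the number of
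edges is analyzed in \cite{sw}.

Several of our tools are borrowed. The rings of Section \ref{sec:con} are hypergraph
analogues of the parallel paths in \cite{stdr}, and the vectors used there come from the
Gilbert--Varshamov and sphere-covering arguments of coding theory. The upper bound uses
the random-cluster coupling \cite{es}, whose form for binary matroids is standard (see
\cite{gj}), together with the FKG inequality \cite{fkg} and sprinkling (see
\cite{grimmett}). Condition \ref{c2} is modeled on the compatibility condition for the
Lasso \cite{vdgb}. The random coloring in Lemma \ref{lem:loc} is a device familiar from
sunflower bounds \cite{alwz}, and Lemma \ref{lem:half} is a probabilistic form of the
halving argument for teaching sets (see \cite{dfsz}).

\subsection{Structure of the Paper}
Section \ref{sec:main} contains the construction, the two lower bounds and the upper bound.
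Section \ref{sec:comp} shows that the RISE and the RPLE do not attain the upper bound. The
properties of the construction are verified in Appendix \ref{app:A}, and the curvature of
the likelihood in Appendix \ref{app:B}. Appendix \ref{app:C} contains three technical
lemmas.

\section{Main Results}\label{sec:main}
Both lower bounds come from a single construction. It produces $2^m$ monomials, no two of
which are close, but which satisfy a linear relation unless at least $m/10$ rare events
occur in the same sample.

\subsection{A Pair of Nearly Indistinguishable Hypergraphs}\label{sec:con}
Let $T=\{v_1,\dots,v_\ell\}$ be a nonempty set of even size. To attach a \emph{ring} to
$T$, take disjoint sets $A_1,\dots,A_\ell$ of new \emph{auxiliary} nodes, whose sizes
alternate between $1$ and $k-2$. Put $A_0:=A_\ell$, and add the hyperedges
$e_i:=\{v_i\}\cup A_{i-1}\cup A_i$ for $i\in[\ell]$. Every auxiliary node has degree $2$.
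Since $k\ge3$, all the $A_i$ are nonempty. So, at coupling $y$, summing
$\prod_i(1+x_{e_i}\tanh y)$ over the auxiliary spins leaves a constant multiple of
\begin{equation}\label{eq:ring}
 1+x_T\tanh^{|T|}y\ \propto\ \exp\big(x_T\artanh(\tanh^{|T|}y)\big).
\end{equation}

Fix an integer $m\ge2$, and put $L:=2^m$ and $M:=8m$. Choose
$h_1,\dots,h_M,h_*\in\F_2^m$ such that:
\begin{enumerate}
\item[(H1)] for every nonzero $g\in\F_2^m$, at least $2m$ indices $j$ satisfy
$g\cdot h_j=1$;
\item[(H2)] $h_*$ is not a sum of at most $m/10$ of the $h_j$ (in particular, $h_*\ne0$).
\end{enumerate}
Uniformly random $h_j$ violate (H1) with probability at most $2^me^{-m}<1$, by Hoeffding's
inequality. The number of sums in (H2) is at most $(80e)^{m/10}<2^m$, so $h_*$ exists.

The \emph{core} nodes are divided into disjoint blocks. There is a block $S_g$ of size $k$
for each $g\in\F_2^m$. There are blocks $U_j$ for $j\in[M]$, and $Y_{g,j}$ for $g\ne0$ and
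$j\in[M-1]$, all of size $4k$. Put $Y_{g,0}:=\emptyset$ and $Y_{g,M}:=S_0+S_g$, and define
\[
 T_{g,j}:=Y_{g,j-1}+Y_{g,j}+(g\cdot h_j)U_j\qquad(g\ne0,\ j\in[M]).
\]
These sets have even size at most $12k$, and
\begin{equation}\label{eq:tel}
 S_g=S_0+\sum_{j=1}^MT_{g,j}+\sum_{j=1}^M(g\cdot h_j)U_j\qquad(g\ne0).
\end{equation}
Now fix $b>0$ and an integer $K_1\ge1$, and put
\[
 q(y):=\frac1{1+\exp\big(2K_1\artanh(\tanh^{4k}y)\big)},\qquad q:=q(b),\qquad
 K_2:=\Big\lceil\frac{m\log(1/q)}{\tanh^{12k}b}\Big\rceil .
\]
Let $G^0$ consist of $K_1$ rings on each $U_j$ and $K_2$ rings on each $T_{g,j}$. The two
hypergraphs are
\[
 G^+:=G^0\cup\{S_g:g\cdot h_*=0\},\qquad G^-:=G^0\cup\{S_g:g\cdot h_*=1\}.
\]
They have $p_0=O(k^2mL(K_1+K_2))$ nodes, and their maximum degree is at most $p_0$. The
following proposition is proved in Appendix \ref{app:A}.

\begin{proposition}\label{prop:con}
Suppose that $q\le1/218$, and put $\gamma(y):=e^{-yL}\big(1-(1-2q(y))^{2m}\big)$. Let $G$
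be any disjoint union of copies of $G^+$, copies of $G^-$ and isolated nodes. Then:
\begin{enumerate}
\item[(a)] $\SKL(bG^+,bG^-)\le4bLe^{bL}(218q)^{m/10}$;
\item[(b)] $\Delta(yG)\ge\gamma(y)$ for every $y>0$;
\item[(c)] $\alpha(bG)\ge\big(\gamma(b)e^{-4bk}p_0^{-3k}\big)^{k-1}$.
\end{enumerate}
\end{proposition}

\subsection{Lower Bounds for Arbitrary Estimators}
We begin with a fixed coupling.

\begin{theorem}\label{thm:low}
Fix $k\ge3$ and $b>0$. There exist $c,\Lambda_0>0$, depending only on $k$ and $b$, such
that the following holds for all $\Lambda\ge\Lambda_0$ and $p\ge\Lambda^6$. Let
$\mathcal G$ be the class of hypergraphs $G\subseteq\cK$ of maximum degree at most
$\Lambda^3$ that satisfy
\[
 \min\{\Delta(bG),\ \Delta(2bG),\ \alpha(bG)\}\ge e^{-\Lambda}.
\]
If $n\le e^{c\Lambda\log\Lambda}\log p$, then every estimator $\hat G$ based on $n$ samples
satisfies $\max_{G\in\mathcal G}\p_{bG}(\hat G\ne G)\ge1/2$.
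\end{theorem}

\begin{proof}
Let $L=2^m$ be the largest power of two not exceeding $\Lambda/(6bk)$, and take $K_1:=L$.
With $\tau:=\artanh(\tanh^{4k}b)$, we have $q\le e^{-2\tau L}$, which is at most $1/218$
for large $\Lambda$. Also $q(y)\ge\frac12e^{-2yL}$. Hence $K_2=O(mL)$, and
$p_0=O(m^2L^2)$ is at most $\Lambda^3$ for large $\Lambda$. Moreover,
$\gamma(y)\ge2q(y)e^{-yL}\ge e^{-3yL}$. For every $G$ as in Proposition \ref{prop:con},
both $\Delta(bG)$ and $\Delta(2bG)$ are therefore at least $e^{-6bL}\ge e^{-\Lambda}$, and
\[
 \alpha(bG)\ge e^{-\Lambda/2}e^{-4bk^2}\Lambda^{-9k^2}\ge e^{-\Lambda}.
\]
Since $mL$ is of order $\Lambda\log\Lambda$, part (a) gives, for some $c>0$,
\[
 \SKL(bG^+,bG^-)\le4bLe^{bL}\,218^{m/10}e^{-\tau mL/5}\le e^{-2c\Lambda\log\Lambda}.
\]

Choose $N:=\lfloor\sqrt p\rfloor$ disjoint groups of $p_0$ nodes. Let $G_i$ have a copy of
$G^-$ on group $i$, copies of $G^+$ on the other groups, and no other hyperedges. These
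are $N$ distinct members of $\mathcal G$, and $\KL(bG_i\|bG_j)=\SKL(bG^+,bG^-)$ for
$i\ne j$. By Fano's inequality, the maximum error probability is at least
\[
 1-\frac{ne^{-2c\Lambda\log\Lambda}+\log2}{\log N},
\]
which is at least $1/2$ when $\Lambda_0$ is large.
\end{proof}

An estimate of $bG$ with entrywise error below $b/2$ determines $G$. So the exponential
factors in Theorems 1 and 2 of \cite{lm} cannot be replaced by polynomials in $d$,
$1/\alpha$ and $1/\Delta$, for any estimator. When the coupling is weak, even uniformly
small correlations do not give a polynomial sample size.

\begin{theorem}\label{thm:weak}
Fix $k\ge3$ and $\epsilon\in(0,1)$. There exists $c>0$ such that for all large $p$, there
are a coupling $b\in[p^{-\epsilon},1]$ and two distinct hypergraphs $G_1,G_2\subseteq\cK$
of maximum degree at most $p^\epsilon$, with
\[
 \Delta(bG_i)\ge1-\epsilon,\qquad\alpha(bG_i)\ge p^{-\epsilon}\qquad(i=1,2),
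\]
such that every test between $\p_{bG_1}$ and $\p_{bG_2}$ based on $n\le p^{c\log\log p}$
samples has maximum error probability at least $1/3$.
\end{theorem}

\begin{proof}
Let $m$ be large, take $b:=L^{-2}$, and let $K_1$ be the least integer for which
$q\le m^{-1/2}$. Increasing $K_1$ by one divides $q$ by at most $e^{2b}$, so
$q\ge e^{-2}m^{-1/2}$. Therefore
\[
 \gamma(b)\ge e^{-1/L}\big(1-e^{-4qm}\big)\longrightarrow1\qquad(m\to\infty).
\]
Since $\tanh b\ge b/2$, the numbers $K_1$, $K_2$ and $p_0$ are bounded by powers of $L$
that depend only on $k$. By Proposition \ref{prop:con}(c), there is thus a constant
$C_k\ge2$ such that $p_0\le L^{C_k}$ and $\alpha(bG)\ge L^{-C_k}$. Take
$m:=\lfloor(\epsilon/C_k)\log_2p\rfloor$, and let $G_1$ and $G_2$ be $G^+$ and $G^-$ with
$p-p_0$ isolated nodes added. The stated bounds on $b$, the degree, $\Delta$ and $\alpha$
then hold for large $p$. By part (a), for some $c>0$ and all large $p$,
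\[
 \SKL(bG_1,bG_2)\le\big(218\,m^{-1/2}\big)^{m/10}\le m^{-m/40}\le p^{-2c\log\log p}.
\]
By Pinsker's inequality, the total variation distance between the two laws of the sample
tends to $0$, which proves the theorem.
\end{proof}

\subsection{The Maximum Likelihood Estimator}
Fix $0<b\le B$, and let $\Theta:=(\{0\}\cup[b,B])^{\cK}$. Let $\theta\in\Theta$ be the true
parameter, with support $G$, and let $\hat\theta$ be any maximizer of the likelihood over
the compact set $\Theta$. We write $\hat\mu_S$ for the sample mean of $x_S$, and
$\|\eta\|_0$ for the number of nonzero entries of $\eta$. The error of $\hat\theta$ is
controlled by two conditions, with parameters $\delta,\kappa>0$.

\begin{condition}\label{c1}
$\max_{S\in\cK}|\hat\mu_S-\mu_S(\theta)|\le\delta$.
\end{condition}

\begin{condition}[Compatibility]\label{c2}
For every $\theta'\in\Theta\setminus\{\theta\}$,
\[
 \KL(\theta\|\theta')\ge\kappa\,\frac{\|\theta'-\theta\|_1^2}{\|\theta'-\theta\|_0}.
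\]
\end{condition}

\begin{proposition}\label{prop:mle}
Under Conditions \ref{c1} and \ref{c2} with $\delta\le\kappa b/2$, we have
$\|\hat\theta-\theta\|_1\le2\delta|G|/\kappa$. If $b=B$, then $\hat\theta=\theta$.
\end{proposition}

\begin{proof}
Put $\eta:=\hat\theta-\theta$. The likelihood at $\hat\theta$ is at least that at
$\theta$, so
\[
 \KL(\theta\|\hat\theta)=\log\frac{Z(\hat\theta)}{Z(\theta)}-\sum_S\eta_S\mu_S(\theta)
 \le\sum_S\eta_S\big(\hat\mu_S-\mu_S(\theta)\big)\le\delta\|\eta\|_1 .
\]
Hence $\|\eta\|_1\le\delta\|\eta\|_0/\kappa$. The first claim follows from
$\|\eta\|_0\le|G|+\|\eta\|_1/b$. If $b=B$, then $\|\eta\|_1=b\|\eta\|_0$, which forces
$\eta=0$.
\end{proof}

The constant in the next theorem does not depend on $k$, so the order may grow with $p$.

\begin{theorem}\label{thm:up}
There exists $C>0$, depending only on $b$ and $B$, such that the following holds for all
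$\theta\in\Theta$, $\Lambda\ge3$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that $\Delta(2\theta)\ge e^{-\Lambda}$ and
$n\ge e^{C\Lambda\log\Lambda}\log\big(2\binom pk/\varepsilon\big)$. Then, with probability
at least $1-\varepsilon$,
\[
 \|\hat\theta-\theta\|_1\le e^{C\Lambda\log\Lambda}\,|G|
 \sqrt{\frac{\log\big(2\binom pk/\varepsilon\big)}{n}},
\]
and moreover $\hat\theta=\theta$ if $b=B$.
\item[(b)] Suppose that $b=B$, $\Delta(\theta)\ge e^{-\Lambda}$ and
$n\ge\exp(C\Lambda^2e^{2\Lambda})\log\big(2\binom pk/\varepsilon\big)$. Then
$\hat\theta=\theta$ with probability at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Hoeffding's inequality and a union bound, Condition \ref{c1} holds with probability at
least $1-\varepsilon$ for $\delta:=\big(2\log(2\binom pk/\varepsilon)/n\big)^{1/2}$. By
Lemma \ref{lem:comp}, Condition \ref{c2} holds with $\kappa=e^{-C'\Lambda\log\Lambda}$ in
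case (a), and with $\kappa=\exp(-C'\Lambda^2e^{2\Lambda})$ in case (b). For large $C$, the
assumptions on $n$ give $\delta\le\kappa b/2$, and Proposition \ref{prop:mle} applies.
\end{proof}

Now fix $k\ge3$ and $b>0$, and let $\Lambda\ge\Lambda_0$ and $p\ge\Lambda^6$. By Theorems
\ref{thm:low} and \ref{thm:up}(a), the least sample size at which some estimator recovers
every $G$ with $\Delta(2bG)\ge e^{-\Lambda}$, with probability at least $2/3$, is
\[
 e^{\Theta(\Lambda\log\Lambda)}\log p .
\]
Conditioning on all spins but one gives $\Delta(2bG)\ge1-\tanh(2bd)\ge e^{-4bd}$, so one
can always take $\Lambda=O(d)$. Our exponent is smaller than the one in \eqref{eq:lm} when
$\Lambda\log\Lambda=o(d)$, and larger by a logarithmic factor when $\Lambda$ is of order $d$.

\section{Comparison with the RISE and the RPLE}\label{sec:comp}
The two estimators of \cite{lm} do not attain Theorem \ref{thm:up}, however they are tuned.
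At a node $r$, and after rescaling the penalty by $k!$, both minimize
\begin{equation}\label{eq:node}
 \frac1n\sum_{i=1}^n\psi\Big(\sum_{S\ni r}\vartheta_Sx_S^{(i)}\Big)+\lambda\|\vartheta\|_1,
\end{equation}
with $\psi(z)=e^{-z}$ for the RISE and $\psi(z)=\log(1+e^{-2z})$ for the RPLE.

Let $H_N$ consist of $N$ pendant hyperedges and $N$ squares, any two of which meet only in
the node $r$. A pendant hyperedge is a set $\{r\}\cup A$ with $|A|=k-1$. A square consists
of $\{r\}\cup A$, $\{w\}\cup A$, $\{r\}\cup A'$ and $\{w\}\cup A'$, where $w$ is a new node
and $A,A'$ are disjoint new sets of size $k-1$. Thus $p=1+(3k-2)N$. Every set $S+S'$ in
\eqref{eq:gap} contains a node of degree at most $2$, so $\Delta(2bH_N)\ge1-\tanh4b$. For
fixed $k$ and $b$, maximum likelihood therefore recovers $H_N$ from $O(\log N)$ samples.

\begin{proposition}\label{prop:hub}
There exists $c>0$, depending only on $b$, such that the following holds under $\p_{bH_N}$
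with probability at least $1-ne^{-cN}$. For both choices of $\psi$ and all $\lambda>0$,
every minimizer of \eqref{eq:node} is nonpositive on some pendant hyperedge, and so has
error at least $b$.
\end{proposition}

\begin{proof}
Put $t:=\tanh b$. The product over a pendant hyperedge has mean $t$, and the product over a
hyperedge of a square has mean $t':=(t+t^3)/(1+t^4)>t$. Products from different pieces are
independent, because they are independent given $X_r$ and their laws do not depend on
$X_r$. Let $\mathcal P$ be the set of pendant hyperedges, and let $\mathcal P'$ contain one
hyperedge through $r$ from each square. By Hoeffding's inequality, with probability at
least $1-ne^{-N(t'-t)^2/8}$,
\begin{equation}\label{eq:sep}
 \sum_{S\in\mathcal P}x^{(i)}_S<\sum_{S\in\mathcal P'}x^{(i)}_S\qquad\text{for all }i\in[n].
\end{equation}
At a minimizer, the negative gradient of the loss has entries $g_S=\sum_iw_ix^{(i)}_S$ with
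all $w_i>0$. Optimality gives $g_S\le\lambda$ for all $S$, with equality if
$\vartheta_S>0$. If $\vartheta$ were positive on all of $\mathcal P$, we would get
$\sum_{\mathcal P}g_S\ge\sum_{\mathcal P'}g_S$, contradicting \eqref{eq:sep}.
\end{proof}

\appendix

\section{Verification of Proposition \ref{prop:con}}\label{app:A}
The sets $S_0$, $U_j$ and $T_{g,j}$ are as many as the blocks, and they span all the
blocks. So they are linearly independent. By \eqref{eq:ring}, the variables $X_{S_0}$,
$X_{U_j}$ and $X_{T_{g,j}}$ are therefore independent under $\p_{yG^0}$, and
\begin{equation}\label{eq:ind}
 \E_{yG^0}X_{S_0}=0,\qquad\p_{yG^0}(X_{U_j}=-1)=q(y),\qquad
 \p_{bG^0}(X_{T_{g,j}}=-1)\le q^{2m}.
\end{equation}
Since $G^\pm$ has $L/2$ more hyperedges than $G^0$, we also have
\begin{equation}\label{eq:dens}
 e^{-yL}\le\p_{yG^\pm}(x)/\p_{yG^0}(x)\le e^{yL}\qquad\text{for all }x .
\end{equation}

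\begin{lem}\label{lem:a}
If $q\le1/218$, then $\SKL(bG^+,bG^-)\le4bLe^{bL}(218q)^{m/10}$.
\end{lem}

\begin{proof}
The two Hamiltonians differ by $D(x):=b\sum_g(-1)^{g\cdot h_*}x_{S_g}$, and $|D|\le bL$.
Suppose that $x_{T_{g,j}}=1$ for all $g$ and $j$, and let $h$ be the sum of those $h_j$ for
which $x_{U_j}=-1$. By \eqref{eq:tel}, $x_{S_g}=x_{S_0}(-1)^{g\cdot h}$. Hence $D(x)=0$
unless $h=h_*$. By (H2), $h=h_*$ requires $x_{U_j}=-1$ for at least
$i:=\lceil m/10\rceil$ indices $j$. Using \eqref{eq:ind}, $\binom Mi\le(80e)^i\le218^i$ and
$LMq^m\le1$, we get
\[
 \p_{bG^0}(D\ne0)\le\binom Miq^i+LMq^{2m}\le2(218q)^{m/10}.
\]
By \eqref{eq:skl}, the divergence equals $\E_{bG^+}D-\E_{bG^-}D$, and \eqref{eq:dens}
completes the proof.
\end{proof}

\begin{lem}\label{lem:b}
Let $y>0$ and $0<|T|\le2k$. Then $1-\mu_T(yG^\pm)\ge\gamma(y)$. If $T$ is a set of core
nodes that is not a union of blocks, then $\mu_T(yG^\pm)=0$.
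\end{lem}

\begin{proof}
If $T$ contains an auxiliary node, then conditioning on all other spins gives
$\mu_T\le\tanh2y$, and $1-\tanh2y\ge e^{-4y}\ge\gamma(y)$.

By \eqref{eq:ring}, the probability of a core configuration depends only on its block
products. If a core set $T$ is not a union of blocks, then some block has one node in $T$
and another outside $T$. Flipping these two spins preserves the core marginal and changes
the sign of $x_T$, so $\mu_T=0$.

The remaining cases are $T=S_g$ and $T=S_g+S_{g'}$ with $g\ne g'$. By \eqref{eq:tel},
\eqref{eq:ind} and (H1), we have $\mu_T(yG^0)=0$ in the first case and
$\mu_T(yG^0)\le(1-2q(y))^{2m}$ in the second. Since $1-\mu_T=2\p(X_T=-1)$, the claim
follows from \eqref{eq:dens}.
\end{proof}

\begin{lem}\label{lem:c}
Every $f=\sum_{|T|\le k-1}\eta_Tx_T$ satisfies
$\E_{bG^\pm}f^2\ge\gamma(b)e^{-4bk}p_0^{-3k}\|\eta\|_2^2$.
\end{lem}

\begin{proof}
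Write $\|\cdot\|$ for the norm of $L^2(\p_{bG^\pm})$. First let $T\ne T'$ be core sets of
size at most $k-1$. By Lemma \ref{lem:b}, $\mu_{T+T'}=0$ unless $T+T'=S_g$ for some $g$. In
that case $|T|+k-2|T\cap S_g|=|T'|\le k-1$. So $S_g$ contains more than half of $T$, and
$T$ determines $g$. The Gram matrix of these core monomials thus splits into blocks of
order at most $2$, with eigenvalues $1$ or $1\pm\mu_{S_g}$. All of these are at least
$\gamma(b)$.

Now write $f=\sum_Ix_If_I$, where $I$ runs over the at most $p_0^k$ auxiliary sets of size
less than $k$, and each $f_I$ is a polynomial in the core spins. If $x^{J}$ denotes $x$
with the spins in $J$ flipped, then
\[
 \Pi_If(x):=\sum_{I'\supseteq I}x_{I'}f_{I'}(x)=2^{-|I|}\sum_{J\subseteq I}(-1)^{|J|}f(x^J).
\]
Flipping one auxiliary spin changes a probability by a factor of at most $e^{4b}$, so
$\|\Pi_If\|\le e^{2bk}\|f\|$. M\"obius inversion gives
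$x_If_I=\sum_{I'\supseteq I}(-1)^{|I'\setminus I|}\Pi_{I'}f$, whence
$\|f_I\|\le p_0^ke^{2bk}\|f\|$. Therefore
$\gamma(b)\|\eta\|_2^2\le\sum_I\|f_I\|^2\le p_0^{3k}e^{4bk}\|f\|^2$.
\end{proof}

Lemma \ref{lem:a} is part (a) of Proposition \ref{prop:con}. Moments lie in $[0,1]$ and
factorize over a disjoint union, so Lemma \ref{lem:b} gives part (b). Lemmas \ref{lem:c}
and \ref{lem:tensor} give part (c).

\section{Verification of Condition \ref{c2}}\label{app:B}
Fix distinct $\theta,\theta'\in\Theta$, and let $G$ be the support of $\theta$. Put
$\eta:=\theta'-\theta$ and $D(x):=\sum_S\eta_Sx_S$. Let $W$ be the support of $\eta$, and
put $F:=W\cap G$ and $F'=W\setminus G$. Then $|\eta_S|\le B$ for all $S$, and
$\eta_S\ge b$ on $F'$. In this section, $C$ denotes constants depending only on $b$ and $B$.

For $\omega\subseteq\cK$, let $\spn\omega$ be its span in $\F_2^p$, let $\rk\omega$ be its
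rank, and let $u_\omega$ be the uniform law on $\{x:x_e=1\text{ for all }e\in\omega\}$.
Put $v_e:=e^{2\theta_e}-1$. Up to a constant, $\p_\theta(x)$ equals
$\prod_{e\in G}(1+v_e\mathbf 1\{x_e=1\})$. Expanding this product shows that a sample $X$
can be obtained by drawing $\omega\subseteq G$ from the random-cluster measure
\[
 \phi_\theta(\omega)\propto2^{-\rk\omega}\prod_{e\in\omega}v_e,
\]
and then drawing $X$ from $u_\omega$. Given $X$, a hyperedge $e$ lies in $\omega$ with
probability $(1-e^{-2\theta_e})\mathbf 1\{X_e=1\}$. Since
$u_\omega(x_T)=\mathbf 1\{T\in\spn\omega\}$, we have
\begin{equation}\label{eq:mom}
 \mu_T(\theta)=\p(T\in\spn\omega).
\end{equation}
Write $S\sim S'$ if $S+S'\in\spn\omega$. This is a random equivalence relation, and
$\p(S\not\sim S')\ge\Delta(\theta)$ for distinct $S,S'\in\cK\cup\{\emptyset\}$. By Jensen's
inequality,
\begin{equation}\label{eq:jensen}
 \KL(\theta\|\theta')=\log\E_\theta e^D-\E_\theta D
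 \ge\E\big[\log u_\omega(e^D)-u_\omega(D)\big].
\end{equation}

For $s\in(0,1)$, let $R$ contain each element of $F$ with probability $s$, independently of
the other elements and of $\omega$. The FKG inequality \cite{fkg} states the following. If
a strictly positive law $\phi$ on the subsets of a finite set satisfies
$\phi(\omega\cup\omega')\phi(\omega\cap\omega')\ge\phi(\omega)\phi(\omega')$, then any two
increasing functions, or any two decreasing functions, are nonnegatively correlated. Since
rank is submodular, this applies to $\omega$ and to the pair $(\omega,R)$.

The main step is to show that the coefficients of $\eta$ often fail to cancel within the
classes of $\sim$.

\begin{lem}\label{lem:main}
Let $0<a\le\min\{\Delta(\theta),e^{-3}\}$, and put
\[
 \ell:=\lceil s^{-1}\log(2/a)\rceil,\qquad
 F_0:=\{e\in F:\p(e\notin\spn{\omega\cup R})\ge a\}.
\]
Then $\KL(\theta\|\theta')\ge e^{-C\ell\log\ell}\,\|\eta_{F_0}\|_1^2/|W|$.
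\end{lem}

\begin{proof}
Note that $\ell\ge3$, $a\ge e^{-\ell}$ and $s\ge1/\ell$. Below, $\rho_1,\dots,\rho_4$
denote numbers of the form $e^{-C\ell\log\ell}$. For $f\in F$, define
\[
 N(f):=\{g\in F:g\sim f\},\quad N'(f):=\{g\in F':g\sim f\},\quad
 \bar\eta(f):=\sum_{g\in N(f)\cup N'(f)}\eta_g,
\]
and let $\mathcal R_f$ be the decreasing event
$\{f\notin\spn{\omega\cup(R\setminus\{f\})}\}$.

\emph{Step 1: a small deterministic class.} Let $e\in F_0$. If
$e\notin\spn{\omega\cup R}$, then $R$ avoids $N(e)$. Since $(1-s)^\ell\le a/2$, the
decreasing event
\[
 \mathcal E:=\{e\notin\spn{\omega\cup R},\ |N(e)|\le\ell\}
\]
has probability at least $a/2$. By Lemma \ref{lem:loc} and the FKG inequality, there is a
set $A\subseteq F$ with $|A|\le2\ell^2$ and
$\p(\mathcal E,\,N(e)\subseteq A)\ge(a/2)^34^{-\ell}/2$. The set $A$ has at most
$(2\ell^2+1)^\ell$ subsets of size at most $\ell$. So there is a deterministic set
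$A_e\ni e$ with $|A_e|\le\ell$ and
\begin{equation}\label{eq:class}
 \p\big(N(e)=A_e,\ e\notin\spn{\omega\cup R}\big)\ge\rho_1 .
\end{equation}
This has three consequences.
\begin{enumerate}
\item[(i)] With probability at least $\rho_1$, no element of $A_e$ is equivalent to an
element of $F\setminus A_e$. This event is decreasing.
\item[(ii)] $\p(\mathcal R_f)\ge\rho_1$ for every $f\in A_e$.
\item[(iii)] A given $f$ belongs to $A_e$ for at most $\ell/\rho_1$ elements $e\in F_0$.
Indeed, the events $\{N(f)=A_e\}$ are disjoint for distinct sets $A_e\ni f$, each has
probability at least $\rho_1$, and each set arises from at most $\ell$ elements $e$.
\end{enumerate}

\emph{Step 2: a dominant coefficient.} By repeated use of Lemma \ref{lem:half}, list $A_e$
as $f_1,f_2,\dots$ so that, for each $j$,
\[
 \p(f_j\not\sim f_i\text{ for all }i>j)\ge a^{\log_2\ell}4^{-\ell}.
\]
Choose $j$ to maximize $3^{-j}|\eta_{f_j}|$, and put $f=f(e):=f_j$. Then
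\[
 |\eta_f|\ge3^{-\ell}|\eta_e|,\qquad\sum_{i<j}|\eta_{f_i}|\le|\eta_f|/2 .
\]
By (i), (ii) and the FKG inequality, the decreasing event
$\mathcal D:=\mathcal R_f\cap\{N(f)\subseteq\{f_1,\dots,f_j\}\}$ has probability at least
$\rho_1^2a^{\log_2\ell}4^{-\ell}\ge\rho_2$. On $\mathcal D$,
\[
 \frac{|\eta_f|}2\le\Big|\sum_{g\in N(f)}\eta_g\Big|\le\frac{3B}2 .
\]

\emph{Step 3: the hyperedges outside $G$.} Put $J:=\lceil2B/b\rceil$. Recall that
$\eta\ge b$ on $F'$. So on $\mathcal D$, we have $|\bar\eta(f)|\ge|\eta_f|/2$ whenever
$N'(f)$ is empty or has more than $J$ elements. We claim that
\begin{equation}\label{eq:good}
 \p\big(\mathcal R_f,\ |\bar\eta(f)|\ge|\eta_f|/2\big)\ge\rho_3 .
\end{equation}
This is clear if $\p(\mathcal D,\,|N'(f)|>J)\ge\rho_2/2$. Otherwise
$\p(|N'(f)|\le J)\ge\rho_2/2$. Lemma \ref{lem:loc} then gives $A'\subseteq F'$ with
$|A'|\le2J^2$ and $\p(N'(f)\subseteq A')\ge\rho_2^24^{-J}/8$. Intersect this event with
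$\mathcal D$ and with the events $\{g\not\sim f\}$ for $g\in A'$. The FKG inequality gives
\[
 \p(\mathcal D,\ N'(f)=\emptyset)\ge\rho_2^3\,4^{-J}a^{2J^2}/8,
\]
which proves \eqref{eq:good}.

\emph{Step 4: summation.} Let $I$ be the set of $f\in R$ for which $\mathcal R_f$ occurs,
and put $V:=\sum_{f\in I}|\bar\eta(f)|$. The event in \eqref{eq:good} is independent of
$\{f\in R\}$. With $F_1:=\{f(e):e\in F_0\}$, property (iii) gives
\[
 \E V\ge\frac{s\rho_3}2\sum_{f\in F_1}|\eta_f|
 \ge\frac{s\rho_3}2\cdot\frac{\rho_1}\ell\cdot3^{-\ell}\|\eta_{F_0}\|_1
 \ge\rho_4\|\eta_{F_0}\|_1 .
\]

\emph{Step 5: tilting.} The elements of $I$ are linearly independent modulo $\spn\omega$.
Hence $V\le\|\eta\|_1\le B|W|$, and the $x_f$ with $f\in I$ are independent uniform signs
under $u_\omega$. Let $\sigma_f\in\{-1,1\}$ satisfy $\sigma_f\bar\eta(f)=|\bar\eta(f)|$.
For $\zeta\in[0,1)$, let $\nu$ have density $\prod_{f\in I}(1+\zeta\sigma_fx_f)$ with
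respect to $u_\omega$. Then $\KL(\nu\|u_\omega)\le\zeta^2|I|$. Each $S\in W$ is equivalent
to the sum of at most one subset of $I$. Expanding the density, the singletons contribute
$\zeta V$ to $\nu(D)$, and so
\[
 \nu(D)-u_\omega(D)\ge\zeta V-\zeta^2\|\eta\|_1 .
\]
The variational inequality $\log u_\omega(e^D)\ge\nu(D)-\KL(\nu\|u_\omega)$ and
\eqref{eq:jensen} now give
\[
 \KL(\theta\|\theta')\ge\zeta\,\E V-\zeta^2(B+1)|W| .
\]
Taking $\zeta:=\E V/(2(B+1)|W|)\le1/2$ yields the lower bound $(\E V)^2/(4(B+1)|W|)$, and
Step 4 completes the proof.
\end{proof}

The next two lemmas show that $F_0$ is large.

\begin{lem}\label{lem:spr}
If $s=\tanh b$, then $\mu_T(\theta)\le\p(T\in\spn{\omega\cup R})\le\mu_T(2\theta)$ for
every $T$.
\end{lem}

\begin{proof}
The first inequality follows from \eqref{eq:mom}. For the second, draw subsets
$\omega_1,\omega_2$ of $G$ with probability proportional to
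$2^{-\rk(\omega_1\cup\omega_2)}\prod_{e\in\omega_1}v_e\prod_{e\in\omega_2}v_e$. The FKG
inequality applies to this law. Since $2v_e+v_e^2=e^{4\theta_e}-1$, the union
$\omega_1\cup\omega_2$ has law $\phi_{2\theta}$. Given all other coordinates,
$e\in\omega_2$ has probability at least $v_e/(v_e+2)=\tanh\theta_e\ge s$. So, given
$\omega_1$, the set $\omega_2$ stochastically dominates $R$. The function
$\varphi(\xi):=\p(T\in\spn{\xi\cup R})$ is increasing, and hence
\[
 \mu_T(2\theta)\ge\E\varphi(\omega_1)\ge\E[\varphi(\omega_1)\mid\omega_2=\emptyset].
\]
Given $\omega_2=\emptyset$, the law of $\omega_1$ is $\phi_\theta$, which proves the claim.
\end{proof}

\begin{lem}\label{lem:rank}
Suppose that $b=B$ and $\Delta(\theta)\ge e^{-\Lambda}$. Put $\pi:=1-e^{-2b}$,
$s:=\pi^2e^{-2\Lambda}/4$ and $a:=s/2$. Then $|F_0|\ge a|F|$.
\end{lem}

\begin{proof}
Put $h:=\rk(\omega\cup F)-\rk\omega\ge0$ and $\xi:=\omega\setminus F$. Given $\xi$, the law
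of $\omega\cap F$ has density $2^h/z(\xi)$ with respect to the product Bernoulli$(\pi)$
law, where $z(\xi)\ge1$. Its relative entropy with respect to that law is therefore at
most $\E[h\mid\xi]$. Relative entropy with respect to a product law is at least the sum of
the relative entropies of the marginals. So Pinsker's and Jensen's inequalities give
\[
 \E h\ge2\sum_{e\in F}\big(\pi-\p(e\in\omega)\big)^2
 =\frac{\pi^2}2\sum_{e\in F}(1-\mu_e(\theta))^2\ge2s|F|,
\]
where we used $\p(e\in\omega)=\pi\,\p(X_e=1)$. At least $h-|R|$ elements of $F$ lie outside
$\spn{\omega\cup R}$. Hence
$s|F|\le\sum_{e\in F}\p(e\notin\spn{\omega\cup R})\le|F_0|+a|F|$.
\end{proof}

\begin{lem}\label{lem:comp}
Let $\Lambda\ge3$. If $\Delta(2\theta)\ge e^{-\Lambda}$, then Condition \ref{c2} holds with
$\kappa=e^{-C\Lambda\log\Lambda}$. If $b=B$ and $\Delta(\theta)\ge e^{-\Lambda}$, then it
holds with $\kappa=\exp(-C\Lambda^2e^{2\Lambda})$.
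\end{lem}

\begin{proof}
By Lemma \ref{lem:spr}, $\Delta(\theta)\ge e^{-\Lambda}$ in both cases. Deleting the terms
of $D$ indexed by $F$ changes the bracket in \eqref{eq:jensen} by at most
$2\|\eta_F\|_1$. The terms with $S\in\spn\omega$ are constant under $u_\omega$, and cancel.
The remaining terms, with $S\in F'\setminus\spn\omega$, have mean zero under $u_\omega$.
Since $u_\omega$ has nonnegative moments, they satisfy
\[
 u_\omega\Big(\prod_Se^{\eta_Sx_S}\Big)
 =u_\omega\Big(\prod_S(1+x_S\tanh\eta_S)\Big)\prod_S\cosh\eta_S\ge\prod_S\cosh b .
\]
With $c_0:=e^{-\Lambda}(\log\cosh b)/B\le1$, it follows that
\[
 \KL(\theta\|\theta')\ge e^{-\Lambda}|F'|\log\cosh b-2\|\eta_F\|_1
 \ge c_0\|\eta\|_1-3\|\eta_F\|_1 .
\]
If $\|\eta_F\|_1\le c_0\|\eta\|_1/6$, the right side is at least
$c_0\|\eta\|_1/2\ge c_0\|\eta\|_1^2/(2B|W|)$, which is enough.

Otherwise $\|\eta_F\|_1>c_0\|\eta\|_1/6$, and we apply Lemma \ref{lem:main}. In the first
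case, take $s:=\tanh b$ and $a:=e^{-\Lambda}$. Then $\ell\le C\Lambda$, and $F_0=F$ by
Lemma \ref{lem:spr}. In the second case, take $s$ and $a$ from Lemma \ref{lem:rank}. Then
$\ell\le C\Lambda e^{2\Lambda}$, and $\|\eta_{F_0}\|_1\ge a\|\eta_F\|_1$ because
$|\eta_e|=b$ on $F$. These choices give the two stated values of $\kappa$.
\end{proof}

\section{Technical Lemmas}\label{app:C}
In the first two lemmas, $\omega$ and $\sim$ are as in Appendix \ref{app:B}.

\begin{lem}\label{lem:loc}
Let $N$ be a subset of a finite set $U$ that is an increasing function of $\omega$. Suppose
that $\p(|N|\le\ell)\ge c>0$, where $\ell\ge1$. Then there is a deterministic
$A\subseteq U$ with $|A|\le2\ell^2$ and $\p(N\subseteq A)\ge c^24^{-\ell}/2$.
\end{lem}

\begin{proof}
Let $\nu$ be the law of $N$ given $|N|\le\ell$, and put $\nu_f:=\nu(f\in N)$. Then
$\sum_f\nu_f\le\ell$, so $A:=\{f:\nu_f>1/(2\ell)\}$ has at most $2\ell^2$ elements. Two
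independent draws from $\nu$ have a common element outside $A$ with probability at most
$\sum_{f\notin A}\nu_f^2\le1/2$. So if $U\setminus A$ is split uniformly at random into
$U'$ and $U''$, then
\[
 \E\big[\nu(N\subseteq A\cup U')\,\nu(N\subseteq A\cup U'')\big]\ge4^{-\ell}/2 .
\]
Fix a split for which the product is at least $4^{-\ell}/2$. The events
$\{N\subseteq A\cup U'\}$ and $\{N\subseteq A\cup U''\}$ are decreasing, and their
intersection is $\{N\subseteq A\}$. Each has probability at least $c$ times its
$\nu$-probability, so the FKG inequality gives the claim.
\end{proof}

\begin{lem}\label{lem:half}
Suppose that $\Delta(\theta)\ge a>0$, and let $A\subseteq\cK$ satisfy $1\le|A|\le\ell$.
Then some $f\in A$ satisfies
$\p(f\not\sim g\text{ for all }g\in A\setminus\{f\})\ge a^{\log_2\ell}4^{-\ell}$.
\end{lem}

\begin{proof}
Put $A_0:=A$. If $|A_i|\ge2$, then with probability at least $a$, the relation $\sim$
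splits $A_i$ into two or more classes, and the smallest has at most $|A_i|/2$ elements. So
there is a deterministic nonempty $A_{i+1}\subset A_i$, of size at most $|A_i|/2$, for which
the decreasing event
\[
 \{f\not\sim g\text{ for all }f\in A_{i+1}\text{ and }g\in A_i\setminus A_{i+1}\}
\]
has probability at least $a2^{-|A_i|}$. After at most $\log_2\ell$ steps we reach a
singleton $\{f\}$, and $\sum_i|A_i|\le2\ell$. The FKG inequality, applied to these events,
gives the claim.
\end{proof}

\begin{lem}\label{lem:tensor}
Suppose that the nodes split into groups that are independent under $\p_\theta$. Suppose
also that within each group, the Gram matrix of the monomials of degree at most $k-1$
(including the constant) has smallest eigenvalue at least $\lambda_0\in(0,1]$. Then
$\alpha(\theta)\ge\lambda_0^{k-1}$.
\end{lem}

\begin{proof}
For a set $T$ of size less than $k$ inside one group, let $\tilde x_T$ be $x_T$ minus its
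orthogonal projection onto the monomials of that group of degree less than $|T|$. In
particular, $\tilde x_\emptyset=1$. Within a group, these functions are orthogonal for
different degrees, and for each degree their Gram matrix has smallest eigenvalue at least
$\lambda_0$.

For an arbitrary $T$ of size $k-1$, let $\tilde x_T$ be the product of $\tilde x_{T\cap U}$
over all groups $U$. A monomial of degree less than $k-1$ has smaller degree than $T$ in
some group, so it is orthogonal to $\tilde x_T$. Also, $x_T-\tilde x_T$ has degree less
than $k-1$. Hence
\[
 \E_\theta\Big(\sum_{|T|=k-1}\eta_Tx_T\Big)^2\ge
 \E_\theta\Big(\sum_{|T|=k-1}\eta_T\tilde x_T\Big)^2 .
\]
The Gram matrix on the right is block diagonal, with one block for each vector
$(|T\cap U|)_U$. Each block is a tensor product of at most $k-1$ matrices whose eigenvalues
are at least $\lambda_0$. This proves the lemma.
\end{proof}

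\end{document}
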